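\documentclass[preprint,11pt]{elsarticle}

\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{amsmath}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\lfa}{\rho_{\mathrm{LFA}}}
\newcommand{\me}{\mathsf{e}}

\begin{document}

\begin{frontmatter}

\title{On deciding the validity of the local Fourier analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Local Fourier analysis (LFA) is known to be exact for Dirichlet problems on rectangles when the multigrid components are compatible with odd extension in every direction. We ask whether the methods for which LFA is exact can be characterized effectively. We consider the five-point Poisson problem on the unit square, the standard coarse-grid correction, and periodic multicolour SOR smoothers of arbitrary period and length, with algebraic weights in $(0,2)$. For this class exactness is undecidable. Among two-grid methods with pre-smoothing only and LFA factor $0.01$, no algorithm can separate those whose true factor is $0.01$ on every grid fitting the period from those whose true factor tends to $0.99$. For symmetric two-grid cycles exactness is also undecidable, but it becomes decidable when the smoother is compatible in one direction. The negative results follow from a universality theorem for SOR smoothers.
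\end{abstract}

\begin{keyword}
Local Fourier analysis \sep multigrid \sep successive over-relaxation \sep undecidability
\end{keyword}

\end{frontmatter}

\section{Introduction}

The local Fourier analysis (LFA) of Brandt~\cite{Bra77} predicts the convergence factor of a multigrid method from a computation which ignores the boundary. It applies to periodic stencils of any period~\cite{BR,KRGO}, and its prediction can be evaluated exactly by quantifier elimination~\cite{Tak}. On general domains it has been justified for methods with additional relaxation near the boundary~\cite{Bra94,Ste}. Without such additions, Rodrigo, Gaspar and Zikatanov~\cite{RGZ} justified it on rectangles for \emph{LFA-compatible} components, that is, components which commute with the odd extension to a periodic problem.

LFA-compatibility is a sufficient condition that can be checked by inspection. In this work we ask whether it can be completed to a checkable condition that is also necessary. We fix the five-point Poisson problem on the square and the standard coarse-grid correction, and we vary only the smoother. This is a multicolour SOR iteration of arbitrary period and length, with algebraic weights in $(0,2)$. The grid size is always a multiple of the period. For the symmetric two-grid cycle, the answer depends on the number of directions in which the smoother is required to be compatible. With two directions LFA is always exact, as in~\cite{RGZ}. With one, exactness is decidable (Theorem~\ref{t:dec}). With none, it is undecidable (Theorem~\ref{t:sym}). For the cycle with pre-smoothing only, the limit of the convergence factor cannot even be computed to within any fixed error below $1/2$ (Theorem~\ref{t:gap} and Corollary~\ref{c:all}).

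Reading a point of the quarter plane as the contents of two counters is a classical device~\cite{Min}, and computations have been embedded in spectral problems~\cite{CPW} and in grid problems~\cite{LCL} before. The difficulty here is that the matrix is the Laplacian, each smoothing step is an energy-reducing point relaxation, and the coarse-grid correction couples all the nodes. Our main tool, Theorem~\ref{t:univ}, shows that such two-grid methods nevertheless contain a multiple of any prescribed block stencil, with prescribed boundary and corner terms, as an exact orthogonal summand. Its proof uses a controllability argument from~\cite{JS,Kre} and the linear combination of unitaries from~\cite{CW}.

\section{Preliminaries}

\subsection{The Dirichlet problem and its discretization}

We consider $-\Delta u=f$ in $(0,1)^2$, with $u=0$ on the boundary. For $h=1/n$, $n$ even, we label the interior nodes by $\Omega_n=\{1,\dots,n-1\}^2$. Let $A$ and $A_c$ be the five-point matrices, with entries $4$ and $-1$, on the fine and on the coarse grid, and let $P$ be bilinear interpolation. With full weighting, the coarse-grid correction is
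\[
C=I-PA_c^{-1}P^TA .
\]
We write $|u|$ for the Euclidean norm, $a(u,v)=(Au,v)$ and $\|u\|^2=a(u,u)$. Unless stated otherwise, orthogonality, adjoints and operator norms on the grid refer to $a$. Let $\pi_x$ be the orthogonal projection onto the unit grid function $e_x$. Relaxation at the node $x$ with weight $\omega$ has the error operator $I-\omega\pi_x$.

\begin{definition}
Let $p\ge2$ be a power of two. A \emph{colour} is a coset $\kappa$ of $p\Z^2$ in $\Z^2$, and $\chi_\kappa$ is multiplication by its indicator function. A \emph{smoother} of period $p$ is a finite list of pairs $(\kappa_i,\omega_i)$, with real algebraic $\omega_i\in(0,2)$. Its error operator is
\[
S=\big(I-\tfrac{\omega_l}{4}\chi_{\kappa_l}A\big)\cdots\big(I-\tfrac{\omega_1}{4}\chi_{\kappa_1}A\big).
\]
\end{definition}

Nodes of one colour are not adjacent, so the $i$-th factor is the product of the commuting operators $I-\omega_i\pi_x$, $x\in\kappa_i$. Hence $\|S\|\le1$, and $S^*$ is given by the reversed list. We study the two-grid operators
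\[
E=CS\qquad\text{and}\qquad F=S^*CS,
\]
and denote them by $E_n$ and $F_n$ on $\Omega_n$. Throughout, $n$ is a multiple of $p$.

\subsection{A periodic problem}

For $\theta\in(-\pi,\pi]^2\setminus\{0\}$, let $V^\theta$ be the space of complex functions on $\Z^2$ which are multiplied by $e^{i\theta_j}$ under a shift by $p$ in direction $j$. Inner products are taken over one period. The corresponding operators $A$ and $A_c$ are positive definite, and $E$, $F$ act on $V^\theta$ as matrices $E^\theta$, $F^\theta$. These are the LFA symbols, and the LFA prediction is
\[
\lfa(E)=\sup_{\theta\neq0}\rho(E^\theta).
\]
We say that LFA is \emph{exact} for $E$ if $\rho(E_n)\to\lfa(E)$ as $n\to\infty$. The same definitions apply to $F$.

We shall use Tarski's theorem~\cite{Tar}: first-order statements over the reals with real algebraic coefficients are decidable, and quantifiers can be eliminated effectively. In particular, $\lfa$, $\rho(E_n)$ and $\rho(F_n)$ are real algebraic numbers which can be computed exactly.

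\subsection{Relation between the Dirichlet and the periodic problem}

By a \emph{domain} we mean a product $\Omega$ of two sets, each equal to $\Z$, $\{x>0\}$, $\{x<0\}$ or $\{1,\dots,n-1\}$. Let $4s_j$ be the difference operator $[-1,2,-1]$ in direction $j$ on $\ell^2(\Omega)$, with zero values outside $\Omega$, and let $c_j=1-s_j$. The operators $s_1,s_2$ commute, have spectrum in $[0,1]$, and commute with odd extension across the sides of $\Omega$. We define
\[
\alpha=2(s_1+s_2)^{1/2}=A^{1/2},\qquad
g=2c_1c_2\Big(\frac{s_1+s_2}{s_1c_1+s_2c_2}\Big)^{1/2}.
\]
Both are continuous functions of $(s_1,s_2)\in[0,1]^2$, if we set $g=2$ at the origin and $g=0$ at the other three corners.

Let $J$ be the extension by zero from the coarse to the fine grid, and let $\chi_c=JJ^T$. Then $P=4c_1c_2J$ and $JA_c=16(s_1c_1+s_2c_2)J$, and $s_1c_1+s_2c_2$ commutes with $\chi_c$. Therefore, whenever $A$ and $A_c$ are invertible,
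\begin{equation}\label{e:sim}
\alpha C\alpha^{-1}=I-g\chi_cg,\qquad
\alpha S\alpha^{-1}=\widetilde S:=\prod_i\big(I-\tfrac{\omega_i}{4}\alpha\chi_{\kappa_i}\alpha\big).
\end{equation}
The right-hand sides are defined on every domain.

\begin{lem}\label{l:approx}
On every domain and on every $V^\theta$, we have $0\le I-g\chi_cg\le I$ and $I-g\chi_cg\le2A$ in the Euclidean inner product. Hence, on $\Omega_n$ and on $V^\theta$, the operator $C$ is self-adjoint, $0\le C\le I$, and
\[
\|Cv\|^2\le a(Cv,v)\le2|Av|^2 .
\]
\end{lem}

\begin{proof}
By odd extension, it suffices to consider the span of the four Fourier modes with frequencies $\varphi+\{0,\pi\}^2$, where $\varphi\in[-\pi/2,\pi/2]^2$. By continuity we may assume $\varphi\ne0$. For the low mode, $s_j=\sin^2(\varphi_j/2)\le1/2$. The three high modes are obtained by exchanging $s_j$ and $c_j$. On this span $g\chi_cg=qq^T$, where $q$ lists the four values of $g/2$, and
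\[
|q|^2=\frac{s_1c_1(s_2^2+c_2^2)+s_2c_2(s_1^2+c_1^2)}{s_1c_1+s_2c_2}\le1 .
\]
For the low mode, $1-g^2/4\le1-c_1^2c_2^2\le2(s_1+s_2)=A/2$. For the high modes, $1-g^2/4\le1\le A/2$. Thus the positive semidefinite matrix $A^{-1/2}(I-qq^T)A^{-1/2}$ has trace at most $2$, which gives the second inequality. The remaining claims follow from~\eqref{e:sim}.
\end{proof}

\subsubsection{LFA-compatibility}

We state the compatibility condition of~\cite{RGZ} for one direction at a time, in terms of the list of steps.

\begin{definition}
A smoother is \emph{LFA-compatible in direction $j$} if its list splits into consecutive blocks of the following kind. Each block relaxes, with one common weight, distinct and mutually non-adjacent colours whose union is invariant under $x_j\mapsto-x_j$.
\end{definition}

Such a block contributes a factor $I-\frac\omega4\alpha\chi\alpha$ to $\widetilde S$, where the mask $\chi$ is even and $p$-periodic in $x_j$. Hence $\widetilde S$ and $\widetilde S^T$ commute with odd extension in direction $j$.

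\section{Linear iterative methods and multigrid}

In this section we construct smoothers with a prescribed action. Let $m\ge4$ be a power of two and let $p=2m$. For $k\in\Z^2$, the \emph{cell} $k$ consists of the nodes with $mk_j<x_j<m(k_j+1)$, $j=1,2$. The other nodes form the \emph{skeleton}. The spaces of functions supported in different cells are orthogonal. For $n=mN$, with $N$ even, $\Omega_n$ contains the cells $k\in\{0,\dots,N-1\}^2$.

\subsection{Relaxation on a patch}

A \emph{patch} $\Pi$ consists of two neighbouring cells $\Pi_1,\Pi_2$ and the skeleton node $b$ at the midpoint of their common side. Let $V,V_1,V_2$ be the spaces of functions supported in $\Pi,\Pi_1,\Pi_2$. A \emph{word} is a finite sequence of relaxations at nodes of $\Pi$, with weights in $(0,2)$.

A word defines a triple $(Y,Y_1,Y_2)$. Here $Y$ is its error operator on $V$, and $Y_i$ is the error operator on $V_i$ obtained by deleting the relaxations outside $\Pi_i$. Thus $Y_i$ describes what the word does when $b$ lies on the Dirichlet boundary. We write $D(Y_1,Y_2)$ for the operator on $V$ which equals $Y_i$ on $V_i$ and the identity on $(V_1\oplus V_2)^\perp$.

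\begin{lem}\label{l:patch}
Let $G,Y_1,Y_2$ be invertible operators of norm less than one on $V,V_1,V_2$, and let $O$ be an orthogonal operator on $V$. Then some word has the triple
\begin{equation}\label{e:triple}
\big(G\,D(Y_1,Y_2)\,O,\;Y_1,\;Y_2\big).
\end{equation}
\end{lem}

\begin{proof}
Let $\hat\pi_x$ be $(\pi_x,\pi_x,0)$ for $x\in\Pi_1$, $(\pi_x,0,\pi_x)$ for $x\in\Pi_2$, and $(\pi_b,0,0)$ for $x=b$. A relaxation has the triple $1-\omega\hat\pi_x$. Let $\Sigma$ be the semigroup generated by these triples, with $\omega\neq1$, in the group $GL(V)\times GL(V_1)\times GL(V_2)$. Let $\overline\Sigma$ be its closure in this group.

We write $u\wedge v=uv^*-vu^*$ and use the following fact. For a connected set of at least two nodes, the operators $e_x\wedge e_y$, with $x,y$ adjacent, generate the Lie algebra of all skew operators on the span of the $e_x$. To see this, add one node at a time. Suppose that $\mathfrak{so}(U)$ has been generated, where $\dim U\ge2$, and that $e_x\in U$, $e_y\notin U$. Let $w$ be the component of $e_y$ orthogonal to $U$. Subtracting an element of $\mathfrak{so}(U)$ from $e_x\wedge e_y$ gives $e_x\wedge w$. Brackets with $\mathfrak{so}(U)$ then give all of $U\wedge w$.

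\emph{Step 1: $\overline\Sigma$ contains $O(V)\times O(V_1)\times O(V_2)$.} Letting $\omega\to2$, we see that $\overline\Sigma$ contains the compact group $\Gamma$ generated topologically by the involutions $1-2\hat\pi_x$. For adjacent $x,y$, the cosine of the angle between $e_x$ and $e_y$ is $-1/4$. So $(I-2\pi_x)(I-2\pi_y)$ rotates their plane by an angle with cosine $-7/8$. This angle is not a rational multiple of $\pi$, because $-7/4$ is not an algebraic integer. By the fact above, the reflections at the nodes of $\Pi$, $\Pi_1$ and $\Pi_2$ generate dense subgroups of $O(V)$, $O(V_1)$ and $O(V_2)$, respectively.

In particular, $\Gamma$ projects onto $O(V)$. It contains $(I-2\pi_b,I,I)$ and its conjugates, hence $O(V)\times\{I\}\times\{I\}$. It therefore contains $(I,I-2\pi_x,I)$ for $x\in\Pi_1$ and $(I,I,I-2\pi_x)$ for $x\in\Pi_2$. The claim follows.

\emph{Step 2: the triples~\eqref{e:triple} are interior points of $\overline\Sigma$.} Conjugating $1-\omega\hat\pi_b$ by $\Gamma$ gives $(I-\omega\pi,I,I)$ for every orthogonal projection $\pi$ of rank one. By the singular value decomposition, $(G,I,I)\in\overline\Sigma$. In the same way, conjugating $1-\omega\hat\pi_x$, $x\in\Pi_1$, by the triples $(D(O_1,I),O_1,I)$, $O_1\in O(V_1)$, gives $(D(Y_1,I),Y_1,I)\in\overline\Sigma$. The same holds for $Y_2$. Multiplying, we find that~\eqref{e:triple} lies in $\overline\Sigma$. For fixed $O$, these triples form an open set.

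\emph{Step 3: the $\hat\pi_x$ generate the whole Lie algebra.} Let $\mathfrak g$ be the Lie algebra which they generate. For adjacent nodes, $[\pi_x,\pi_y]$ is a nonzero multiple of $e_x\wedge e_y$. Hence the first projection of $\mathfrak g$ contains $\mathfrak{so}(V)$ and is invariant under conjugation by $SO(V)$. It thus contains all orthogonal projections of rank one, so it is $\mathfrak{gl}(V)$. The set $\{Y:(Y,0,0)\in\mathfrak g\}$ is then an ideal of $\mathfrak{gl}(V)$. It contains $\pi_b$, which is neither scalar nor traceless, so it is $\mathfrak{gl}(V)$. Consequently $(0,\pi_x,0)\in\mathfrak g$ for $x\in\Pi_1$, and these elements generate $\mathfrak{gl}(V_1)$ by the same argument. The third factor is treated likewise.

\emph{Step 4.} For $0<\omega<1$ we have $1-\omega\hat\pi_x=\exp(-t\hat\pi_x)$ with $t=-\log(1-\omega)>0$. We use the accessibility theorem~\cite{JS,Kre}: if finitely many elements $\xi_i$ generate the Lie algebra of a Lie group, then the semigroup generated by the $\exp(t\xi_i)$, $t>0$, has interior points arbitrarily close to the identity. Let $\sigma$ be a triple~\eqref{e:triple}. By Steps 2 and 3, there is a nonempty open set $\mathcal U\subset\Sigma$ with $\sigma\mathcal U^{-1}\subset\overline\Sigma$. The open set $\sigma\mathcal U^{-1}$ meets $\Sigma$, so $\sigma\in\Sigma\,\mathcal U\subset\Sigma$.
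\end{proof}

\begin{lem}\label{l:cell}
Every operator $G$ on $V_1$ with $\|G\|<1$ is the error operator of a word in the nodes of $\Pi_1$.
\end{lem}

\begin{proof}
For invertible $G$, take the second component in Lemma~\ref{l:patch}. In general, let $u_1,\dots,u_l$ be an orthonormal basis of $\ker G$. For $t<1$ close to one, we can write $G=G'\prod_i t^2(I-u_iu_i^*)$ with $G'$ invertible and $\|G'\|<1$. Each factor of the product is $(tO)(I-\pi_x)(tO^{-1})$ for some orthogonal $O$, and $I-\pi_x$ is a relaxation with $\omega=1$.
\end{proof}

If the prescribed operators have real algebraic entries, the words in both lemmas can be computed, with algebraic weights. Indeed, for a fixed sequence of nodes the conditions on the weights are polynomial. We try all sequences in turn and apply Tarski's theorem. All data below are chosen to be real algebraic.

\subsection{Circuits on the grid of cells}

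We now describe the operators to be realized. They act on functions $u(k)=(u_1(k),\dots,u_r(k))$ of the cell index, with the Euclidean inner product. Each is defined simultaneously in two settings. In the \emph{Dirichlet setting}, $k\in\{0,\dots,N-1\}^2$. In the \emph{periodic setting}, $k\in\Z^2$ and $u(k+2\epsilon_j)=e^{i\theta_j}u(k)$, where $\epsilon_1,\epsilon_2$ are the unit vectors.

\begin{definition}
A \emph{gate} is an operator of one of two types.
\begin{enumerate}
\item[(G1)] Multiplication in every cell by one real $r\times r$ matrix of norm at most one.
\item[(G2)] For a direction $j$, a parity, and two components $i\ne i'$: the exchange of $u_i(k)$ and $u_{i'}(k+\epsilon_j)$, for all $k$ such that $k_j$ has the given parity and both cells exist.
\end{enumerate}
A \emph{circuit} is the compression of a finite product of gates to some of the $r$ components.
\end{definition}

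Let $(X_ju)(k)=u(k-\epsilon_j)$, with value zero if that cell does not exist. Set $Z_j=I-X_jX_j^*$ and $Z_j'=I-X_j^*X_j$. In the Dirichlet setting, $Z_j$ and $Z'_j$ are the projections onto the cells with $k_j=0$ and with $k_j=N-1$. In the periodic setting they vanish.

\begin{lem}\label{l:circ}
The operators $X_j,X_j^*,Z_j,Z_j'$ are circuits. Adjoints, products and direct sums of circuits are circuits. So are the linear combinations $\sum_i\lambda_iK_i$ of circuits $K_i$ with $\sum_i|\lambda_i|\le1$.
\end{lem}

\begin{proof}
For $r=2$, the product of the gates (G2) of both parities is
\[
\begin{pmatrix}Z_j'&X_j^*\\X_j&Z_j\end{pmatrix}.
\]
Each of its four blocks is a circuit, since components can be permuted by (G1). For adjoints, reverse the gates and transpose them. For products, insert the projection onto the retained components, which is a gate. For direct sums, use disjoint sets of components. Finally, for $0\le\lambda\le1$, the operator $\lambda K+(1-\lambda)K'$ is a compression of $O^T(K\oplus K')O$, where $O$ is the block rotation with cosine $\sqrt\lambda$. Signs and factors below one are supplied by (G1).
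\end{proof}

Thus every polynomial in the $X_j,X_j^*$ with algebraic matrix coefficients is a multiple of a circuit.

\subsection{Two grid methods}

\begin{thm}\label{t:univ}
Given a circuit $K$ and algebraic numbers $\tau,\varepsilon\in(0,1)$, one can compute a smoother, of some period $p=2m$, with the following property. On every $\Omega_n$, $n=mN$, and on every $V^\theta$, there are orthogonal decompositions
\[
E\cong\tau K\oplus E',\qquad F\cong\tau^2K^*K\oplus F',\qquad \|E'\|,\ \|F'\|\le\varepsilon .
\]
Here $\cong$ denotes isometric equivalence, and $K$ is taken in the Dirichlet and in the periodic setting, respectively.
\end{thm}

\begin{proof}
For some $r$, the operator $K\oplus0$ is a product of $l$ gates on $r$ components, the first and last being the projection onto the retained ones. Choose $\nu$ with $96/(2\nu+1)\le\varepsilon^2$, and let $t=\tau^{1/(l+2\nu)}$.

\emph{Step 1: a subspace which the coarse grid does not see.} Consider the functions $w$ supported in the cell $0$ which vanish at the nodes adjacent to the skeleton and satisfy $P^TAw=0$ on the infinite grid. They form a space of dimension at least $(m-3)^2-(m/2+1)^2$. Choose $m$ so that this number is at least $r$ and $(m-1)^2\ge2r$. Fix $r$ orthonormal functions in this space, and let $M_k$ be the span of their translates to the cell $k$. Let $M$ be the space of those functions on $\Omega_n$, or in $V^\theta$, which vanish on the skeleton and belong to $M_k$ on each cell $k$.

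The coefficients in these bases identify $M$ isometrically with the space on which the gates act. Relaxations at skeleton nodes are the identity on $M$, and so is $C$. These operators are self-adjoint, so they also preserve $M^\perp$.

\emph{Step 2: realization of the gates.} We show that, for each gate $G_0$, some smoother preserves $M$ and $M^\perp$ and equals $tG_0$ on $M$. The translates of a cell or of a patch by $p\Z^2$ are disjoint and not adjacent. Hence a word becomes a smoother when each node is replaced by its colour. This smoother acts on each translate separately, omitting the nodes outside the domain. It is the identity on the orthogonal complement of the functions supported in these translates.

For (G1), apply Lemma~\ref{l:cell} to the operator which is $tG_0$ on $M_k$ and zero on its orthogonal complement within the cell. Do this for each of the four classes of cells modulo $2\Z^2$.

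For (G2), consider a patch joining two of the cells to be paired. Let $M'\subset V$ be the sum of their two spaces $M_k$. Let $W$ be the orthogonal operator on $V$ which performs the exchange on $M'$ and is the identity on $V\ominus M'$. Fix $t'\in(t,1)$. Let $Y_i$ equal $tI$ on $M'\cap V_i$ and $t'I$ on the orthogonal complement in $V_i$. Since $\dim V_i\ge2r$, there is an orthogonal $O$ which maps $M'$ into $(V_1\oplus V_2)\ominus M'$. Lemma~\ref{l:patch}, with $G=(t/t')WO^{-1}$, gives a word with triple $(Y,Y_1,Y_2)$, where
\[
Y=(t/t')\,W\,O^{-1}D(Y_1,Y_2)\,O .
\]
The self-adjoint operator $O^{-1}D(Y_1,Y_2)O$ equals $t'I$ on $M'$. So $Y$ preserves $M'$ and $V\ominus M'$, and it equals $tW$ on $M'$. If only one cell of a translate lies in $\Omega_n$, then $b$ is a boundary node, and the word acts as $Y_i$, which is $tI$ on $M_k$. Applying the word for both parities of the transversal cell index covers every cell once and gives $tG_0$ on $M$.

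Concatenating these smoothers, we obtain a smoother $S_K$ which equals $t^l(K\oplus0)$ on $M$ and is a contraction on $M^\perp$.

\emph{Step 3: smoothing on $M^\perp$.} Divide the nodes into three sets: the nodes of the cells, the red skeleton nodes, and the black skeleton nodes. Let $\mathcal P_i$, $i=1,2,3$, be the orthogonal projection onto the functions supported in the $i$-th set. Let $U_1$ be the smoother of Step~2 for the identity gate of type (G1). It equals $tI$ on $M$ and $I-\mathcal P_1$ on $M^\perp$. Let $U_2=I-\mathcal P_2$ and $U_3=I-\mathcal P_3$, which are Gauss--Seidel steps. Then $U=U_1U_2U_3U_2U_1$ equals $t^2I$ on $M$, and on $M^\perp$ it is self-adjoint with $0\le U\le I$.

For $v\in M^\perp$, put $v_0=v$ and $v_i=(I-\mathcal P_i)v_{i-1}$. Then
\[
a((I-U)v,v)=\|v\|^2-\|v_3\|^2=\sum_{i=1}^3\|\mathcal P_iv_{i-1}\|^2,
\qquad
\|\mathcal P_iv\|\le\sum_{j\le i}\|\mathcal P_jv_{j-1}\| .
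\]
Hence $\sum_i\|\mathcal P_iv\|^2\le6\,a((I-U)v,v)$. On the $i$-th set of nodes we have $Av=A\mathcal P_iv$, and $|A\mathcal P_iv|^2\le8\|\mathcal P_iv\|^2$. Therefore $|Av|^2\le48\,a((I-U)v,v)$. As in the usual proof by smoothing and approximation properties~\cite{Hac}, Lemma~\ref{l:approx} now gives
\begin{equation}\label{e:smooth}
a(CU^\nu v,U^\nu v)\le96\,a\big((I-U)U^{2\nu}v,v\big)\le\frac{96}{2\nu+1}\|v\|^2\le\varepsilon^2\|v\|^2 .
\end{equation}

Finally, let $S=U^\nu S_K$. On $M$ we have $S=\tau(K\oplus0)$ and $C=I$. For $v\in M^\perp$, inequality~\eqref{e:smooth} gives $\|Ev\|^2\le a(Fv,v)\le\varepsilon^2\|v\|^2$. We include the zero summand in $E'$ and $F'$, and the proof is complete.
\end{proof}

\section{Validity of the local Fourier analysis}

\subsection{General smoothers}

A \emph{two-counter machine} has a finite set $Q$ of states, with an initial state $q_0$ and a halting state $q_H\ne q_0$. Its configurations are the pairs $(k,q)$ with $k\in\Z_{\ge0}^2$ and $q\in Q$. Each state $q\neq q_H$ carries one instruction of the following two forms:
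\begin{itemize}
\item increase $k_j$ by one and go to $q'$;
\item if $k_j=0$ go to $q'$, and otherwise decrease $k_j$ by one and go to $q''$.
\end{itemize}
It is undecidable whether the run starting at $(0,q_0)$ halts~\cite{Min}. We may assume that the machine resets both counters to zero before it halts.

We index the components by $Q$ and write $\me_{q'q}$ for the matrix units. To the two forms of instruction we associate the operators
\[
X_j\otimes\me_{q'q}\qquad\text{and}\qquad Z_j\otimes\me_{q'q}+X_j^*\otimes\me_{q''q} .
\]
Let $\Phi$ be their sum over all $q\ne q_H$. It is a sum of at most $2|Q|-2$ circuits. In the Dirichlet setting, $\Phi$ maps the basis vector of a configuration to that of its successor. It gives zero if there is no successor or if the successor lies outside the square.

\begin{thm}\label{t:gap}
Let $0<\rho_0<\rho_1<1$ be rational. From a two-counter machine one can compute a smoother with $\lfa(E)=\rho_0$ such that:
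\begin{enumerate}
\item[(a)] if the machine does not halt, then $\rho(E_n)=\rho_0$ for every multiple $n$ of the period;
\item[(b)] if the machine halts, then $\rho(E_n)\to\rho_1$.
\end{enumerate}
\end{thm}

\begin{proof}
Add two components $+$ and $-$. Let $\tau=(1+\rho_1)/2$ and $\beta=\min\{\rho_0,(\tau-\rho_1)/(2|Q|+1)\}$, and define
\begin{align*}
K_0={}&\rho_1\big(Z_2X_1\otimes\me_{++}+Z_2X_1^*\otimes\me_{--}\big)\\
&+\beta\big(\Phi+Z_1'Z_2\otimes\me_{-+}+Z_1Z_2\otimes\me_{q_0-}+Z_1Z_2\otimes\me_{+q_H}\big).
\end{align*}
The first bracket is a direct sum of circuits, and the second is a sum of at most $2|Q|+1$ circuits. By Lemma~\ref{l:circ}, $\tau^{-1}(K_0\oplus\rho_0I)$ is a circuit. Theorem~\ref{t:univ}, with $\varepsilon=\rho_0$, gives a smoother for which
\[
\rho(E)=\max\{\rho_0,\rho(K_0)\}
\]
on every $\Omega_n$ and every $V^\theta$.

In both settings, each column of $K_0$ has at most one nonzero entry. So $\rho(K_0)$ is the largest geometric mean of the moduli of the entries along a cycle of its directed graph, or zero if there is no cycle. In the periodic setting $K_0=\beta\Phi\oplus0$, so $\rho(K_0)\le\beta\le\rho_0$ and $\lfa(E)=\rho_0$.

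In the Dirichlet setting, a cycle which uses only states in $Q$ has mean $\beta$. Any other cycle runs along the bottom row of cells in the component $+$, returns in the component $-$, and passes to $(0,q_0)$. It must then follow the run of the machine to $(0,q_H)$, from where it passes to $(0,+)$. If the machine does not halt, there is no such cycle, and (a) follows. If it halts after $T$ steps, the cycle exists for $N>T$, and its mean is
\[
\big(\rho_1^{2N-2}\beta^{T+3}\big)^{1/(2N+T+1)} .
\]
This tends to $\rho_1$, which proves (b).
\end{proof}

The preceding proof relies on non-normality. The symmetric cycle requires a different construction. We call a run \emph{bounded} if it halts or if its counters stay bounded. Boundedness is undecidable as well: a bounded run halts or repeats a configuration, so a test for boundedness would decide halting by simulation.

\begin{thm}\label{t:sym}
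Let $\rho_0\in(0,1)$ be rational. From a two-counter machine one can compute a smoother with $\lfa(F)=\rho_0$ such that:
\begin{enumerate}
\item[(a)] if the run is unbounded, then $\rho(F_n)=\rho_0$ for every multiple $n$ of the period;
\item[(b)] if the run is bounded, then $\liminf_n\rho(F_n)>\rho_0$.
\end{enumerate}
\end{thm}

\begin{proof}
Let $\Psi=\Phi+I\otimes\me_{q_Hq_H}$, so that a halting configuration repeats forever. Put $\beta=1/(4|Q|)$ and $\Lambda=I-\beta\Psi$. Then $\|\beta\Psi\|\le1/2$, so $\|\Lambda^{-1}\|\le2$. Define
\[
B=\Lambda\Lambda^*-(1-\beta^2)\,Z_1Z_2\otimes\me_{q_0q_0}.
\]
This is a linear combination of circuits, and the moduli of its coefficients sum to at most $4$. Choose a rational $\gamma\in(0,1/4]$ with $\tau:=\sqrt{\rho_0}\,(1+4\gamma)<1$. Then $\tau^{-1}\sqrt{\rho_0}\,\big((I-\gamma B)\oplus I\big)$ is a self-adjoint circuit, and $I-\gamma B\ge0$. Theorem~\ref{t:univ}, with $\varepsilon=\rho_0$, gives a smoother for which
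\begin{equation}\label{e:rhoF}
\rho(F)=\rho_0\max\{1,\,1-\gamma\lambda_{\min}(B)\}^2
\end{equation}
on every $\Omega_n$ and every $V^\theta$. In the periodic setting $B=\Lambda\Lambda^*\ge0$, so $\lfa(F)=\rho_0$.

In the Dirichlet setting, let $d$ be the basis vector of $(0,q_0)$, and let
\[
y=\Lambda^{-1}d=\sum_{i\ge0}\beta^i\Psi^id .
\]
Since $Z_1Z_2\otimes\me_{q_0q_0}=dd^*$, we have
\[
B=\Lambda\big(I-(1-\beta^2)yy^*\big)\Lambda^* .
\]
If the run is unbounded, no configuration repeats. The nonzero vectors $\Psi^id$ are then distinct basis vectors, so $(1-\beta^2)|y|^2\le1$. Thus $B\ge0$, and (a) follows from~\eqref{e:rhoF}.

If the run is bounded, it stays in the square for all large $N$, and $y$ does not depend on $N$. All the $\Psi^id$ are basis vectors, and some of them coincide. Therefore $\delta:=(1-\beta^2)|y|^2-1>0$. For $v=(\Lambda^*)^{-1}y$ we have $(Bv,v)=-\delta|y|^2$ and $|v|\le2|y|$. Hence $\lambda_{\min}(B)\le-\delta/4$ for all large $N$, which gives (b).
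\end{proof}

\subsection{Smoothers which are LFA-compatible in one direction}

We now show that the last result is sharp in two respects. On any domain $\Omega$, define
\[
H_\Omega=\widetilde S^T(I-g\chi_cg)\widetilde S\ge0 .
\]
In this subsection, operator norms are Euclidean. By~\eqref{e:sim}, $\|H_{\Omega_n}\|=\rho(F_n)$. The symbol of $H_{\Z^2}$ is continuous in $\theta$, so $\|H_{\Z^2}\|=\lfa(F)$. The next lemma is a quantitative form of the local principle for finite sections of Toeplitz operators~\cite{BS}, and it is proved by IMS localization~\cite{CFKS}.

\begin{lem}\label{l:loc}
Given a smoother and a rational $\delta>0$, one can compute $L$ with the following property. Let $\Omega$ be a domain and let $\mathcal D$ be a finite family of domains. Suppose that, for every box $\mathcal B$ of $L\times L$ nodes which meets $\Omega$, there are $\Omega'\in\mathcal D$ and $z\in p\Z^2$ with $(\Omega\cap\mathcal B)+z=\Omega'\cap(\mathcal B+z)$. Then
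\[
\|H_\Omega\|\le\max_{\Omega'\in\mathcal D}\|H_{\Omega'}\|+\delta .
\]
\end{lem}

\begin{proof}
Replace $\alpha$ and $g$ by rational polynomials in $s_1,s_2$, so close to them on $[0,1]^2$ that $H_\Omega$ changes by at most $\delta/3$ for all $\Omega$. Such polynomials exist by the Weierstrass theorem. They can be found by Tarski's theorem, since $\alpha$ and $g$ are semialgebraic. The resulting symmetric operator $\widehat H_\Omega$ is a fixed polynomial in $s_1,s_2$ and the masks, of degree $b$, say. Thus $(\widehat H_\Omega v,v)$ depends only on $v$ and on the part of $\Omega$ within distance $b$ of its support. It is unchanged when both are translated by an element of $p\Z^2$.

Take a partition of unity $\sum_i\psi_i^2=1$, with each $\psi_i$ supported in a box of side $\ell$, such that $\sum_i(\psi_i(x)-\psi_i(y))^2\le c\,|x-y|^2/\ell^2$ for an absolute constant $c$. Products of translates of a truncated cosine will do. Then
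\[
(\widehat H_\Omega u,u)-\sum_i(\widehat H_\Omega\psi_iu,\psi_iu)
=\frac12\sum_{x,y}\widehat H_\Omega(x,y)\,u(x)u(y)\sum_i\big(\psi_i(x)-\psi_i(y)\big)^2 .
\]
For a computable $\ell$, the right-hand side is at most $\delta|u|^2/3$. Let $L=\ell+2b+1$. By translating each $\psi_iu$ into the corresponding $\Omega'$, we obtain
\[
(\widehat H_\Omega\psi_iu,\psi_iu)\le\Big(\max_{\Omega'\in\mathcal D}\|H_{\Omega'}\|+\delta/3\Big)|\psi_iu|^2 .
\]
Summing over $i$ and returning to $H_\Omega$ completes the proof.
\end{proof}

\begin{thm}\label{t:dec}
For every smoother, the limit $\rho_\infty=\lim_n\rho(F_n)$ exists, is at least $\lfa(F)$, and can be computed to any prescribed accuracy. Moreover:
\begin{enumerate}
\item[(a)] if the smoother is LFA-compatible in both directions, then $\rho_\infty=\lfa(F)$;
\item[(b)] if it is LFA-compatible in at least one direction, then $\rho_\infty$ is a real algebraic number which can be computed exactly. In particular, for these smoothers it is decidable whether LFA is exact for $F$.
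\end{enumerate}
\end{thm}

\begin{proof}
Let $n,n'>L+2p$ be multiples of $p$. Lemma~\ref{l:loc} applies with $\mathcal D=\{\Omega_n\}$ when $\Omega$ is $\Omega_{n'}$, a half-plane, or $\Z^2$. The first case gives $|\rho(F_n)-\rho(F_{n'})|\le\delta$. So the limit exists and is computable. The other cases give $\rho_\infty\ge\|H_{\Z^2}\|=\lfa(F)$ and $\rho_\infty\ge\|H_\pm\|$, where $H_\pm$ is the operator on the half-plane $\{\pm x_1>0\}$.

Suppose that the smoother is compatible in direction $2$. Let $\Omega'_n$ be the strip $\{1,\dots,n-1\}\times\Z$. Odd extension embeds $H_{\Omega_n}$ into the operator of the strip acting on functions which are $2n$-periodic in $x_2$. The latter is a direct sum of Bloch fibres of $H_{\Omega'_n}$, and the fibres are norm-continuous in the Bloch parameter. Hence $\|H_{\Omega_n}\|\le\|H_{\Omega_n'}\|$. If the smoother is also compatible in direction $1$, the same argument gives $\|H_{\Omega'_n}\|\le\|H_{\Z^2}\|$. This is the argument of~\cite{RGZ}, and it proves (a).

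For (b), we may assume by symmetry that the compatible direction is $2$. Lemma~\ref{l:loc}, applied to the strip and the two half-planes, yields
\[
\rho_\infty=\max_\pm\|H_\pm\|=\max_\pm\,\sup_{\eta\ne0}\|H_\pm(\eta)\| ,
\]
where $H_\pm(\eta)$, $\eta\in(-\pi,\pi]$, are the Bloch fibres in $x_2$. For $\eta\ne0$, the operators $A$ and $A_c$ are boundedly invertible on the fibre, and $H_\pm(\eta)$ is similar to the two-grid operator $F_\pm(\eta)$ on it.

The operator $H_\pm(\eta)$ is a compact perturbation of the block Toeplitz operator defined by the corresponding symbol of $H_{\Z^2}$. Indeed, for the polynomial approximations in Lemma~\ref{l:loc} the perturbation has finite rank. So its essential spectrum lies in $[0,\lfa(F)]$. Let $\mathcal E$ be the set of all $\lambda>\lfa(F)$ which are eigenvalues of $F_+(\eta)$ or $F_-(\eta)$ for some $\eta\ne0$. Then
\[
\rho_\infty=\sup\big(\mathcal E\cup\{\lfa(F)\}\big).
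\]
By Tarski's theorem, it remains to describe $\mathcal E$ by a computable first-order formula.

The number $\lambda$ is an eigenvalue if and only if the banded system
\[
S^*(Su-Pw)=\lambda u,\qquad A_cw=P^TASu
\]
has a nonzero square-summable solution on the fibre. Group the unknowns in blocks $z_k\in\mathbb C^s$, $k\ge0$, each covering $p$ grid columns. The system then consists of finitely many boundary equations and a recurrence
\[
\sum_{|i|\le b}L_iz_{k+i}=0,\qquad k\ge k_0 .
\]
All coefficients are polynomials in $\lambda$ and $e^{\pm i\eta}$ with algebraic coefficients, and $s$, $b$, $k_0\ge b$ are computable.

Let $L(\zeta)=\sum_iL_i\zeta^i$. For $|\zeta|=1$, eliminating $w$ shows that $\det L(\zeta)$ is a nonzero multiple of $\det(F^\theta-\lambda I)$, for some $\theta$ with $\theta_2=\eta$. It is therefore nonzero when $\lambda>\lfa(F)$. Multiplying the recurrence by the adjugate of $L$, we find that every solution is annihilated by a nonzero scalar polynomial in the shift $(z_k)\mapsto(z_{k+1})$, of degree at most $k_*=k_0+2sb$. So the shifts of a square-summable solution span a space of dimension at most $k_*$. On this space, all eigenvalues of the shift have modulus less than one. It follows that
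\[
z_k=YR^k\xi,\qquad Y\in\mathbb C^{s\times k_*},\quad R\in\mathbb C^{k_*\times k_*},\quad \xi\in\mathbb C^{k_*},\quad \rho(R)<1 .
\]
Conversely, every sequence of this form is square-summable. By the Cayley--Hamilton theorem, it is nonzero if and only if one of $z_0,\dots,z_{k_*-1}$ is nonzero. By the same theorem, it satisfies the recurrence if and only if it does so for $k_0\le k<k_0+k_*$. Together with the boundary equations and $\rho(R)<1$, these are finitely many first-order conditions on $\lambda,e^{i\eta},Y,R,\xi$. This is the required description of $\mathcal E$.
\end{proof}

\section{Examples and extensions}

All smoothers of period two, including red-black and four-colour SOR, are LFA-compatible in both directions. For an example of compatibility in direction $2$, relax the columns $x_1\equiv1,\dots,p\pmod p$ in turn, taking in each the nodes with even $x_2$ first and those with odd $x_2$ second. Theorem~\ref{t:dec}(b) applies to this smoother. For the whole class, we have the following consequences.

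\begin{cor}\label{c:all}
For the smoothers considered here, the following statements hold.
\begin{enumerate}
\item[(a)] For each of the cycles $E$ and $F$, it is undecidable whether LFA is exact. Moreover, every sufficient condition for exactness which can be certified by a finite computation misses a smoother whose convergence factor equals the LFA prediction on every grid fitting its period.
\item[(b)] For each of the two cycles, the size of the first grid on which the convergence factor differs from the LFA prediction, when there is one, is not bounded by any computable function of the smoother.
\item[(c)] For no fixed $\delta<1/2$ can an algorithm compute $\lim_n\rho(E_n)$ with error at most $\delta$ for all smoothers for which this limit exists.
\end{enumerate}
\end{cor}

\begin{proof}
The halting machines, and the machines with a bounded run, form recursively enumerable sets which are undecidable. So their complements are not recursively enumerable, and (a) follows from Theorems~\ref{t:gap} and~\ref{t:sym}. A bound as in (b) would decide these sets by the exact computation of finitely many spectral radii. For (c), take $\rho_1-\rho_0>2\delta$ in Theorem~\ref{t:gap}.
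\end{proof}

The error $1/2$ in (c) is attained by the constant guess $1/2$, since $\rho(E_n)\in[0,1]$.

The negative results do not depend on solving the coarse problem exactly. Suppose that $A_c^{-1}$ is replaced by a fixed symmetric solver $B_c$, whose period is a power of two, such that
\[
(1-\sigma)A_c^{-1}\le B_c\le A_c^{-1}
\]
on all the Dirichlet grids and periodic spaces. We take $m$ to be a multiple of its period. The new correction $C'$ is still the identity on $M$, and it satisfies $0\le C'\le I$ and $C'\le C+\sigma I$. So~\eqref{e:smooth} only acquires the additional term $\sigma\|v\|^2$. Theorems~\ref{t:gap} and~\ref{t:sym} therefore remain valid when $\sigma<\rho_0^2$.

The smoothers constructed here have large periods and many steps, and our results do not say that LFA fails for any smoother in common use. The construction also uses the absence of a reaction term, which makes the scaled stencil independent of $h$. We have not settled whether exactness is decidable for the cycle $E$ under compatibility in one direction.

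\end{document}
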